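\documentclass[12pt, reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\ff}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
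\newcommand{\by}{\mathbf{y}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\bdcim}[2]{\mathrm{CIM}_{#1,#2}}
\newcommand{\dags}[2]{\mathfrak{G}_{#1,#2}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\ain}{a_{\mathrm{in}}}
\newcommand{\aout}{a_{\mathrm{out}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rank}{rank}

\title[Tractable relaxations of imset polytopes]{Unless P${}={}$NP, No Tractable Relaxation of the Two-Parent Imset Polytope Is Consistent for All Discrete Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Score-based causal discovery with at most $k$ parents per node is a linear program over the degree-bounded characteristic imset polytope. For fixed $k\geq2$, we ask whether this polytope can be replaced by a larger convex set, depending only on the number $n$ of nodes, over which one can optimize in polynomial time and whose BIC maximizer still converges to the true Markov equivalence class. We prove that, unless $\mathsf{P}=\mathsf{NP}$, no such set works for all distributions on arbitrary finite state spaces that are faithful to a tree. If learning parity with low noise is hard, then none works for all binary distributions, or for all Gaussian distributions, that are faithful to a graph with at most two parents per node. Both results persist if an $\ell_1$ error of $n^{1-\gamma}$ is tolerated, for any fixed $\gamma>0$. They cover linear programs of any size that have a polynomial-time separation oracle.
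\end{abstract}

\maketitle

\section{Introduction}

\noindent A distribution is \emph{Markov} to a directed acyclic graph (DAG) $\cg$ on $[n]$ if it factors into the conditional distributions of the nodes given their parents. Causal discovery aims to recover $\cg$, up to Markov equivalence, from a sample. A standard method is to maximize the Bayesian Information Criterion (BIC). The \emph{characteristic imset} $\bc_\cg$ is a $0/1$ vector that represents the equivalence class of $\cg$, and the BIC is an affine function of it \cite{SHL,HLS}. Maximizing the BIC is therefore a linear program.

Coons, Hollering and Chakrabarty Paul \cite{CHP} proposed to make this program manageable by bounding the in-degree, since the same bound makes constraint-based methods such as the PC algorithm efficient. Their polytope $\bdcim nk$ is the convex hull of the imsets of DAGs with at most $k$ parents per node, and it has polynomial dimension. They show that $\bdcim n1$ is a matroid independence polytope, and they construct several large families of facets of $\bdcim n2$.

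A complete and efficient description of $\bdcim n2$ is too much to expect, because maximizing a score over these DAGs is NP-hard \cite{Chickering}. Statistically, however, much less is needed. It would suffice to find a convex set $Q_n\supseteq\bdcim nk$ with two properties: one can optimize over it in polynomial time, and the BIC maximizer over $Q_n$ converges to $\bc_\cg$ whenever the data are faithful to a sparse DAG $\cg$. We call such a relaxation \emph{tractable} and \emph{consistent}. The estimation problem itself poses no obstacle. Under faithfulness it is solved in polynomial time by independence tests with at most $k$ conditioning variables \cite{SGS}, and for trees by the algorithm of Chow and Liu \cite{ChowLiu}.

Known hardness results do not decide whether such a relaxation exists. The large-sample hardness theorem of Chickering, Heckerman and Meek \cite{CHM} uses hidden variables, so its distributions need not be faithful to any DAG on the observed ones. The closest result is due to Cussens, J\"arvisalo, Korhonen and Bartlett \cite{CJKB}, who proved that separating the cluster inequalities of \cite{JSGM} is NP-hard. But a class of inequalities that is hard to separate may be implied by a tractable one, as the clique inequalities for stable sets are implied by the theta body \cite{GLS}. Lower bounds on the size of linear or semidefinite formulations would not decide the question either. Matching polytopes and some matroid polytopes have no small formulation, and yet one can optimize over them efficiently \cite{Rothvoss,PP}.

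We give a negative answer for every fixed $k\geq 2$, under the following hypotheses. Theorem~\ref{thm:trees} shows that, unless $\mathsf P=\mathsf{NP}$, no tractable relaxation of $\bdcim nk$ is consistent for all discrete distributions that are faithful to a tree. So the failure already occurs at vertices of the matroid polytope $\bdcim n1$. In this theorem $Q_n$, like $\bdcim nk$ itself, does not depend on the state spaces, and the proof uses extremely large ones. Theorem~\ref{thm:lpn} treats relaxations designed only for binary data, or only for Gaussian data. It reaches the same conclusion for true graphs with at most two parents per node, assuming the hardness of learning parity with low noise \cite{Alekhnovich}. Both theorems tolerate an $\ell_1$ error of $n^{1-\gamma}$ for any fixed $\gamma>0$. In particular, under these hypotheses, no efficiently separable collection of facets yields a consistent linear program, however many new families are found.

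The proof starts from the observation that consistency forces $Q_n$ to satisfy one inequality for every distribution in the model. We associate a small polytope with each 3-CNF formula. If the formula is satisfiable, this polytope meets $\bdcim n2$. Otherwise, one of the forced inequalities separates it from $Q_n$. The distribution behind that inequality is far too large to write down, but the reduction only needs it to exist.

Several ingredients come from elsewhere. The forced inequalities belong to the class attached to supermodular functions and matroids in \cite{CHS,Studeny}. Our random variables are representations of the frame and lift matroids of gain graphs \cite{Dowling,Zaslavsky}. K\"uhne and Yashfe \cite{KY} used such matroids to encode group presentations, and the binary version resembles free-XOR garbling \cite{KS}. Certifying infeasibility by a nontrivial boundary word is in the spirit of Conway and Lagarias \cite{CL}. Our use of a space indexed by all Boolean functions was suggested by Potechin's amortized branching programs \cite{Potechin}. Section~\ref{sec:lpn} adapts Alekhnovich's cryptosystem, following the idea of Kraj\'i\v{c}ek and Pudl\'ak \cite{KP} that cryptosystems yield pairs of sets that are hard to separate.

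Section~\ref{sec:prelim} contains the definitions. In Section~\ref{sec:ineq} we derive the forced inequalities and turn a relaxation that satisfies them into a decision procedure. Section~\ref{sec:gain} constructs the distributions. The two main theorems are proved in Sections~\ref{sec:trees} and~\ref{sec:lpn}, and Section~\ref{sec:outlook} discusses their limits.

\section{Preliminaries}\label{sec:prelim}

\subsection{Characteristic Imsets and the BIC}
Fix $k\geq2$ for the whole paper. Let $\dags nk$ be the set of DAGs on $[n]$ with all in-degrees at most $k$. We work in $\rr^d$, where $d=\sum_{i=2}^{k+1}\binom ni$, with basis vectors $\be_S$ indexed by the sets $S\subseteq[n]$ with $2\leq|S|\leq k+1$. For a node $v$ and a set $P$ of at most $k$ other nodes, put
\[
\be_{v|P}=\sum_{\emptyset\neq T\subseteq P}\be_{T\cup\{v\}}.
\]
Then $\bc_\cg=\sum_v\be_{v|\pa_\cg(v)}$ and $\bdcim nk=\conv(\bc_\cg:\cg\in\dags nk)$. This polytope is full-dimensional \cite[Proposition 3.5]{CHP}.

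For a function $h\colon 2^{[n]}\to\rr$ with $h(\emptyset)=0$, write $h(v\mid P)=h(P\cup\{v\})-h(P)$, and define $\bal^h\in\rr^d$ by
\[
\alpha^h_S=-\sum_{T\subseteq S}(-1)^{|S\setminus T|}h(T).
\]
M\"obius inversion gives
\begin{equation}\label{eq:local}
\bal^h\cdot\be_{v|P}=h(v)-h(v\mid P).
\end{equation}

A \emph{discrete} variable has a finite state space with at least two elements, and all Gaussian distributions are nondegenerate. The \emph{entropy function} of a distribution sends $S$ to the entropy of its marginal on $S$, with differential entropy in the Gaussian case.

Consider $N$ independent samples from a distribution with entropy function $h$, and let $\hat h$ be the plug-in estimate of $h$. The BIC of $\cg$ is
\[
-N\sum_v\hat h(v\mid\pa_\cg(v))-\tfrac12(\log N)\dim\cg,
\]
where the number of parameters $\dim\cg$ is an affine function of $\bc_\cg$. By \eqref{eq:local}, the BIC equals a constant plus $N\bal_N\cdot\bc_\cg$ for a unique vector $\bal_N$, and $\bal_N\to\bal^h$ almost surely as $N\to\infty$.

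A distribution is \emph{faithful} to $\cg$ if its conditional independences are exactly those given by d-separation in $\cg$. We use the following consequence of the fact that almost all parameters are faithful.

\begin{theorem}[\cite{Meek,SGS}]\label{thm:dense}
Fix a DAG $\cg$, and fix either discrete state spaces or the Gaussian family. The strictly positive distributions faithful to $\cg$ are dense among the distributions Markov to $\cg$.
\end{theorem}

We consider three classes of strictly positive distributions.
\begin{itemize}
\item $\cT$: discrete distributions faithful to a tree, meaning a connected DAG in $\dags n1$.
\item $\cB$: distributions of binary variables faithful to a DAG in $\dags n2$.
\item $\cN$: Gaussian distributions faithful to a DAG in $\dags n2$.
\end{itemize}
The letter $\cC$ always denotes one of these classes.

\subsection{Convex Relaxations}

\begin{definition}
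A \emph{relaxation} of $\bdcim nk$ is a sequence of compact convex sets $Q_n$ with $\bdcim nk\subseteq Q_n\subseteq[0,1]^d$. It is \emph{tractable} if there is an algorithm that, given $n$, a rational $\bal\in[-1,1]^d$ and a rational $\varepsilon>0$, returns a rational point $\bx$ within Euclidean distance $\varepsilon$ of $Q_n$ such that
\[
\bal\cdot\bx\geq\max_{\by\in Q_n}\bal\cdot\by-\varepsilon,
\]
in time polynomial in $n$, $1/\varepsilon$ and the length of the input.
\end{definition}

By the ellipsoid method, every relaxation with a polynomial-time weak separation oracle is tractable \cite{GLS}. The definition places no bound on the number of constraints, and $Q_n$ need not be a polytope.

\begin{definition}
A relaxation has \emph{error at most $E(n)$ on $\cC$} if the following holds for all sufficiently large $n$. For every $\delta>0$ and every distribution in $\cC$ on $n$ variables, faithful to $\cg$, the probability that some maximizer $\hat\bx$ of $\bal_N$ over $Q_n$ satisfies
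\[
\|\hat\bx-\bc_\cg\|_1\leq E(n)+\delta
\]
tends to $1$ as $N\to\infty$. The relaxation is \emph{consistent on $\cC$} if it has error $0$.
\end{definition}

No rate of convergence is required, and the sample size needed may depend on the distribution.

\section{Inequalities Forced by Consistency}\label{sec:ineq}

\noindent In this section we pass from statistics to polyhedral geometry. Let $\overline\cT$ be the class of discrete distributions that are Markov to a DAG in $\dags n1$. Let $\overline\cB$ and $\overline\cN$ be the classes of binary and of Gaussian distributions that are Markov to a DAG in $\dags n2$. A set function is \emph{$\cC$-admissible} if it is a limit of positive multiples of entropy functions of distributions in $\overline\cC$.

\begin{lemma}\label{lem:forced}
Suppose that a relaxation has error at most $E(n)$ on $\cC$. Then, for all sufficiently large $n$, every $\cC$-admissible $h$ on $[n]$ satisfies
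\begin{equation}\label{eq:forced}
\bal^h\cdot\bx\;\leq\;\sum_{v}h(v)-h([n])+E(n)\,\|\bal^h\|_\infty\qquad\text{for all }\bx\in Q_n.
\end{equation}
\end{lemma}

\begin{proof}
First let $h$ be the entropy function of a distribution in $\cC$ that is faithful to $\cg$. Fix $\bx\in Q_n$ and $\delta>0$. With probability tending to $1$, there is a maximizer $\hat\bx$ with
\[
\bal_N\cdot\bx\leq\bal_N\cdot\hat\bx\leq\bal_N\cdot\bc_\cg+(E(n)+\delta)\|\bal_N\|_\infty .
\]
Letting $N\to\infty$ and then $\delta\to0$ gives $\bal^h\cdot\bx\leq\bal^h\cdot\bc_\cg+E(n)\|\bal^h\|_\infty$. Since the distribution is Markov to $\cg$, we have $\sum_vh(v\mid\pa_\cg(v))=h([n])$. So \eqref{eq:forced} follows from \eqref{eq:local}.

The functions $h$ satisfying \eqref{eq:forced} form a closed set that is invariant under positive scaling. Entropy is continuous, and every DAG in $\dags n1$ is contained in a tree on $[n]$. By Theorem~\ref{thm:dense}, the inequality extends to $\overline\cC$, and hence to all admissible functions.
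\end{proof}

\begin{example}
Let $k=2$. Let the first $m$ variables all equal one fair bit, and let the others be constant. Measured in bits, $h(S)=\min(|S\cap[m]|,1)$. With $E(n)=0$, inequality \eqref{eq:forced} reads
\[
\sum_{i<j\leq m}x_{ij}-\sum_{i<j<l\leq m}x_{ijl}\leq m-1.
\]
This is the clique facet of \cite[Theorem 6.3]{CHP}. Thus consistency on any of our three classes forces these facets.
\end{example}

The example is the rank function of a matroid of rank one. Many other rank functions are admissible too.

\begin{lemma}\label{lem:rank}
Let $(f_v)_{v\in[n]}$ be linear forms over a field $\ff$, and let $h(S)=\rank(f_v:v\in S)$. Suppose that $\cg\in\dags n2$ has a set $W$ of sources whose forms are linearly independent, and that each $f_v$ with $v\notin W$ is a linear combination of the forms of the parents of $v$. Then $h$ is $\cB$-admissible if $\ff=\ff_2$, and $\cN$-admissible if $\ff=\rr$.
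\end{lemma}

\begin{proof}
If $\ff=\ff_2$, evaluate the forms at a uniformly random point. The resulting distribution is Markov to $\cg$ and has entropy function $h\log 2$.

If $\ff=\rr$, write $f_v=\sum_{u\in\pa(v)}\beta_{uv}f_u$ for $v\notin W$. Let $\xi_v$ be independent standard Gaussians and let $s\geq1$. Define $Y_v=s\xi_v$ for $v\in W$, and $Y_v=\sum_u\beta_{uv}Y_u+\xi_v$ otherwise. This Gaussian is nondegenerate and Markov to $\cg$. Its covariance matrix is
\[
\Sigma(s)=\Sigma(1)+(s^2-1)LL^\top,
\]
where row $v$ of $L$ expresses $f_v$ in terms of $(f_w)_{w\in W}$. Since $\Sigma(1)$ is positive definite, the principal minor of $\Sigma(s)$ on $S$ is a polynomial in $s^2$ of degree $h(S)$. Hence the entropy of $(Y_v)_{v\in S}$, divided by $\log s$, tends to $h(S)$ as $s\to\infty$.
\end{proof}

We now describe the decision problem that a relaxation will solve for us.

\begin{definition}
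A \emph{price list} consists of a node set $V$, an integer $0\leq K\leq|V|$, and for each $v\in V$ a nonempty list of parent sets $P\subseteq V\setminus\{v\}$ with $|P|\leq2$, each with a rational price $\omega(v,P)\in[0,1]$.
\begin{enumerate}
\item It is \emph{affordable} if some DAG on $V$ uses only listed parent sets and has total price at most $K+\frac12$.
\item It is \emph{$\cC$-certified} if there is a random $\cC$-admissible function $h$ on $V$, drawn from a finite set, such that $0\leq h(S)\leq h(V)=K+1$ for all $S$, and
\[
\EE\,h(v\mid P)\leq\omega(v,P)\quad\text{for every listed pair }(v,P).
\]
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:decide}
Let $\gamma>0$. Suppose that a tractable relaxation satisfies \eqref{eq:forced} with $E(n)=n^{1-\gamma}$, for all sufficiently large $n$ and all $\cC$-admissible $h$. Then there is a polynomial-time algorithm that accepts every affordable price list and rejects every $\cC$-certified one.
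\end{proposition}

\begin{proof}
By decreasing $\gamma$, we may assume that $1/\gamma$ is a positive integer. Let $M=2^{k+1}(K+1)$. Choose a polynomially bounded integer $r\geq(4M|V|)^{1/\gamma}$ such that $n=r|V|$ is large enough for the hypothesis. Then
\begin{equation}\label{eq:r}
r\geq4M\qquad\text{and}\qquad n^{1-\gamma}M\leq r/4.
\end{equation}
Place $r$ disjoint copies of the price list on $[n]=V_1\sqcup\dots\sqcup V_r$. With sums running over the listed pairs, define
\[
R=\Big\{\sum_{v,P}\lambda_{v,P}\,\be_{v|P}\ :\ \lambda\geq0,\ \ \sum_P\lambda_{v,P}=1\text{ for all }v,\ \ \sum_{v,P}\omega(v,P)\lambda_{v,P}\leq r\big(K+\tfrac12\big)\Big\}.
\]
This polytope lies in $[0,3]^d$ and is given by a linear program of polynomial size. If it is empty, we reject.

\textbf{Affordable lists:} Take $r$ disjoint copies of a DAG of price at most $K+\frac12$. The imset of their union lies in both $R$ and $Q_n$.

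\textbf{Certified lists:} Let $h$ be the random function in the definition, and put $h'(S)=\sum_ih(S\cap V_i)$. Taking independent copies of distributions shows that $h'$ is admissible. The coordinate $\alpha^{h'}_S$ vanishes unless $S$ lies in a single $V_i$, in which case it equals $\alpha^h_S$. So $\|\bal^{h'}\|_\infty\leq M$.

Let $\bar\bal=\EE\,\bal^{h'}$ and $H=\EE\sum_vh'(v)$. For $\bx\in Q_n$, inequalities \eqref{eq:forced} and \eqref{eq:r} give
\[
\bar\bal\cdot\bx\leq H-r(K+1)+r/4.
\]
For $\by\in R$, equation \eqref{eq:local} gives
\[
\bar\bal\cdot\by=H-\sum_{v,P}\lambda_{v,P}\,\EE\,h'(v\mid P)\geq H-r\big(K+\tfrac12\big).
\]
Thus $\bar\bal\cdot(\by-\bx)\geq r/4\geq M$. Since $\|\bar\bal\|_2\leq M\sqrt d$, the distance between $Q_n$ and $R$ is at least $1/\sqrt d$.

\textbf{The algorithm:} Let $C=Q_n-R\subseteq[-3,3]^d$. It remains to distinguish the case $0\in C$ from the case that $C$ has distance at least $1/\sqrt d$ from $0$. We use the standard perceptron iteration. Put $\bs_0=0$ and $T=100d^2$. For $t=1,\dots,T$, compute a point $\bu_t$ within distance $1/(2\sqrt d)$ of $C$ with
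\[
\bs_{t-1}\cdot\bu_t\leq1+\min_{\bu\in C}\bs_{t-1}\cdot\bu,
\]
and set $\bs_t=\bs_{t-1}+\bu_t$. We have $\|\bu_t\|_2\leq4\sqrt d$, so all $\bs_t$ have polynomially bounded norm. Hence $\bu_t$ can be found in polynomial time: optimize over $Q_n$ and $R$ separately to inverse polynomial accuracy, and round the difference to a fixed grid of inverse polynomial width.

If $0\in C$, then $\|\bs_t\|_2^2\leq\|\bs_{t-1}\|_2^2+2+16d$, so $\|\bs_T/T\|_2^2\leq18d/T<1/(4d)$. In the other case, $\bs_T/T$ lies within $1/(2\sqrt d)$ of the convex set $C$, so $\|\bs_T/T\|_2^2\geq1/(4d)$. We accept exactly when $\|\bs_T/T\|_2^2<1/(4d)$.
\end{proof}

Note that the algorithm never computes the certifying function $h$.

\section{Price Lists from Gain Graphs}\label{sec:gain}

\noindent We obtain price lists from calculations that turn the identity matrix $I$ into $-I$ by local steps. The matrices depend on Boolean variables, and each step is correct for some values of these variables.

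\begin{definition}
Fix a finite set of Boolean variables. A \emph{letter} is a formal symbol together with a \emph{scope}, which is a set of at most four variables. A \emph{derivation} is a sequence of at least two words, each obtained from the previous one by one of the following \emph{steps}:
\begin{itemize}
\item a \emph{merge} replaces two adjacent letters $ab$ by a new letter $c$;
\item a \emph{split} replaces a letter $c$ by two new letters $ab$.
\end{itemize}
The first and last words are single letters $\ain$ and $\aout$ with empty scope. The scope of a step $\tau$ is the union of the scopes of $a,b,c$. The step has a rational price $\omega_\tau(\sigma)\in[0,1]$ for each assignment $\sigma$ of its scope. The derivation is \emph{cheap} if some assignment $z$ of all the variables satisfies $\sum_\tau\omega_\tau(z)\leq\frac12$.
\end{definition}

Here and below, an assignment is restricted to the relevant scope without change of notation.

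\begin{definition}
Let $\Gamma$ be a matrix group containing $-I\neq I$. A \emph{gain assignment} gives an element $g_a(\sigma)\in\Gamma$ for every letter $a$ and every assignment $\sigma$ of its scope. A step \emph{holds at $\sigma$} if $g_c(\sigma)=g_a(\sigma)g_b(\sigma)$, and \emph{fails} there otherwise. We require that $g_{\ain}=I$, that $g_{\aout}=-I$, and that every step holds at some $\sigma$.

An \emph{obstruction in $\Gamma$} is a random gain assignment, drawn from a finite set, such that
\[
\Pr[\tau\text{ fails at }\sigma]\leq\omega_\tau(\sigma)\quad\text{for all }\tau\text{ and }\sigma.
\]
\end{definition}

Since $I\neq-I$, some step fails at every $z$. So a derivation with an obstruction is not cheap.

\begin{example}
Consider the derivation $\ain\to ab\to\aout$, where $a$ has scope $\{z\}$ and $b$ has empty scope. Give the split the price $z$ and the merge the price $1-z$. The gains $g_a(z)=(-1)^z$ and $g_b=1$ form an obstruction in $\{\pm1\}$. It expresses the fact that $z$ cannot equal both $0$ and $1$.
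\end{example}

\begin{proposition}\label{prop:gain}
For each class $\cC$, a derivation can be converted in polynomial time into a price list with the following properties.
\begin{enumerate}
\item If the derivation is cheap, the list is affordable.
\item If $\cC\in\{\cB,\cN\}$ and there is an obstruction in $\{\pm1\}$, the list is $\cC$-certified.
\item If $\cC=\cT$ and there is an obstruction in $\mathrm{GL}(U)$, for a nonzero vector space $U$ over $\ff_3$ of any finite dimension, the list is $\cT$-certified.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Construction:} We regard the letters as edges of an auxiliary directed multigraph, whose vertices we call \emph{points}. The letter $\ain$ is a loop at a point $o$. Merging $a=(p,q)$ and $b=(q,r)$ creates $c=(p,r)$. Splitting $c=(p,r)$ creates a new point $q$ and the edges $a=(p,q)$ and $b=(q,r)$. In this case we call $a$ a \emph{tree letter}. Every word is a closed walk at $o$, so $\aout$ is a loop at $o$. Let $K$ be the number of splits. There are $K+1$ points, and the $K$ tree letters form a spanning tree.

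The price list has a node $D_p$ for each point $p$, and a node $Y_{a,\sigma}$ for each letter $a$ and each assignment $\sigma$ of its scope. We write $Y_{\mathrm{in}}$ and $Y_{\mathrm{out}}$ for the nodes of $\ain$ and $\aout$. The listed pairs are the following, where $v\leftarrow P$ means that $P$ is listed for $v$.
\begin{enumerate}[label=\textbf{(F\arabic*)}]
\item $Y_{\mathrm{in}}\leftarrow\emptyset$ and $D_o\leftarrow\{Y_{\mathrm{out}}\}$, at price $0$.
\item $Y_{a,\sigma}\leftarrow\emptyset$ for each tree letter $a$, at price $1$.
\item $Y_{c,\sigma}\leftarrow\{Y_{a,\sigma},Y_{b,\sigma}\}$ for each merge $\tau$, and $Y_{b,\sigma}\leftarrow\{Y_{a,\sigma},Y_{c,\sigma}\}$ for each split $\tau$, at price $\omega_\tau(\sigma)$. Here $\sigma$ ranges over the assignments of the scope of $\tau$.
\item $D_q\leftarrow\{D_p,Y_{a,\sigma}\}$ for each tree letter $a=(p,q)$, at price $0$.
\item $Y_{a,\sigma'}\leftarrow\{Y_{a,\sigma},D_q\}$ for each letter $a=(p,q)$ and all $\sigma\neq\sigma'$, at price $0$.
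\end{enumerate}
If $\cC=\cT$, enumerate these nodes as $v_1,\dots,v_t$ and add nodes $S_1,\dots,S_t$ with
\begin{enumerate}[label=\textbf{(F\arabic*)},start=6]
\item $S_1\leftarrow\{v_1\}$, and $S_i\leftarrow\{S_{i-1},v_i\}$ for $i\geq2$, at price $0$.
\end{enumerate}

\textbf{Cheap derivations:} Given an assignment $z$, we build a DAG in topological order. First place the nodes $Y_{a,z}$ in the order in which the letters are created, using (F1)--(F3). In a split, the tree letter comes first. Next place $D_o$ using (F1), and the other $D_q$ in order of creation using (F4) with $\sigma=z$. Then place the remaining nodes $Y_{a,\sigma'}$ using (F5) with $\sigma=z$. Finally place the $S_i$, if present. The total price is $K+\sum_\tau\omega_\tau(z)$, which proves (1).

\textbf{Linear models:} Fix a gain assignment. We attach a linear function to each node $D_p$ and $Y_{a,\sigma}$.

For $\cT$ let $U$ be the given space, and for $\cN$ let $U=\rr$. Take a free variable $\xi_p\in U$ for every point, and put
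\[
D_p=\xi_p,\qquad Y_{a,\sigma}=\xi_p-g_a(\sigma)\xi_q\quad\text{for }a=(p,q).
\]
Then $Y_{\mathrm{in}}=0$ and $Y_{\mathrm{out}}=2D_o$. For every letter $a=(p,q)$,
\[
D_q=g_a(\sigma)^{-1}(D_p-Y_{a,\sigma}),\qquad Y_{a,\sigma'}=Y_{a,\sigma}+\big(g_a(\sigma)-g_a(\sigma')\big)D_q .
\]
If a step holds at $\sigma$, then $Y_{c,\sigma}=Y_{a,\sigma}+g_a(\sigma)Y_{b,\sigma}$.

For $\cB$ let $U=\ff_2$, and write $g_a(\sigma)=(-1)^{\epsilon_a(\sigma)}$ with $\epsilon_a(\sigma)\in\ff_2$. Set $\xi_o=0$, take free variables $\Delta$ and $\xi_p$ for $p\neq o$, and put
\[
D_p=\Delta,\qquad Y_{a,\sigma}=\xi_p+\xi_q+\epsilon_a(\sigma)\Delta\quad\text{for }a=(p,q).
\]
Then $Y_{\mathrm{in}}=0$ and $Y_{\mathrm{out}}=D_o$. All $D_p$ are equal, and two nodes of the same letter differ by a multiple of $\Delta$. If a step holds at $\sigma$, then $Y_{c,\sigma}=Y_{a,\sigma}+Y_{b,\sigma}$.

In both models we therefore have the following property.
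\begin{itemize}
\item[$(\star)$] In (F1), (F4) and (F5), the node is a linear function of its listed parents. The same is true in (F3) whenever the step holds at $\sigma$.
\end{itemize}
For $\cT$ we also set $S_i=(v_1,\dots,v_i)\in U^i$, so that $(\star)$ extends to (F6).

For a set $A$ of nodes, let $h(A)$ be the rank of the linear map given by the nodes in $A$, divided by $\dim U$. In both models there are $K+1$ free variables, and the nodes determine all of them. So $0\leq h(A)\leq h(V)=K+1$. By $(\star)$, we have $h(v\mid P)=0$ for every listed pair, except in (F2) and at failures in (F3). In these cases $h(v\mid P)\leq h(v)\leq1$. If the gain assignment is drawn from an obstruction, it follows that $\EE\,h(v\mid P)\leq\omega(v,P)$ for all listed pairs.

\textbf{Admissibility:} For $\cT$, let the $\xi_p$ be independent and uniform on $U$. The entropy function is $h\log|U|$. Each of $S_{i-1}$ and $v_i$ is a function of $S_i$. So the distribution is Markov to the tree with root $S_t$ and edges $S_i\to S_{i-1}$ and $S_i\to v_i$. This proves (3).

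For $\cB$ and $\cN$, we construct a DAG to which Lemma~\ref{lem:rank} applies. Begin with the sources $D_o$ and $Y_{\mathrm{in}}$, and process the steps in order.
\begin{itemize}
\item At a split, add one node $Y_{a,\sigma}$ of the tree letter as a source. Add $D_q$ by (F4) and the other nodes of $a$ by (F5). Then add one node of $b$ by (F3), using an assignment at which the step holds, and add the other nodes of $b$ by (F5).
\item At a merge, add one node of $c$ by (F3), using an assignment at which the step holds, and add the other nodes of $c$ by (F5).
\end{itemize}
This DAG has in-degree at most two. Let $W$ consist of $D_o$ and the $K$ sources added at splits. By $(\star)$, every node outside $W$ is a linear combination of its parents. So the $K+1$ forms in $W$ span a space of dimension $h(V)=K+1$, and they are independent. Lemma~\ref{lem:rank} now proves (2).
\end{proof}

The next two sections use an abbreviation. An \emph{exchange} $ab\to a'b'$ is a merge followed by a split. The intermediate letter has the union of the scopes of $a$ and $b$ as its scope, and it is always given the gain $g_ag_b$. Thus the merge holds everywhere, and the split holds exactly where $g_ag_b=g_{a'}g_{b'}$. The price of an exchange is carried by its split.

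\section{Discrete Trees}\label{sec:trees}

\noindent We can now state and prove our main theorem.

\begin{theorem}\label{thm:trees}
Let $k\geq2$ and $\gamma>0$. Suppose that some tractable relaxation of $\bdcim nk$ has error at most $n^{1-\gamma}$ on the class $\cT$ of strictly positive distributions, on arbitrary finite state spaces, that are faithful to a tree. Then $\mathsf P=\mathsf{NP}$. In particular, unless $\mathsf P=\mathsf{NP}$, no tractable relaxation is consistent on $\cT$.
\end{theorem}

What remains to be shown is that every unsatisfiable formula has an obstruction, on a derivation of polynomial length.

\begin{proposition}\label{prop:sat}
A 3-CNF formula can be converted in polynomial time into a derivation with the following properties. If the formula is satisfiable, the derivation is cheap. If it is unsatisfiable, the derivation has an obstruction in $\mathrm{GL}(U)$ for some nonzero finite-dimensional vector space $U$ over $\ff_3$.
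\end{proposition}

Let the formula have variables $z_1,\dots,z_\ell$ and clauses $C_1,\dots,C_m$. We may assume that $m\geq2$ and that each clause involves three distinct variables. Put $\Omega=\ff_2^\ell$. Let $B_u\subseteq\Omega$ be the set of assignments whose first falsified clause is $C_u$. These sets are disjoint, and they cover $\Omega$ exactly when the formula is unsatisfiable.

Let $U$ be the vector space over $\ff_3$ with one basis vector $e_A$ for every subset $A\subseteq\Omega$. For a permutation $\pi$ of $\Omega$ and a subset $B\subseteq\Omega$, define operators on $U$ by
\[
[\pi]\,e_A=e_{\pi(A)},\qquad X_B\,e_A=e_{A\triangle B},\qquad
Z\,e_A=\begin{cases}-e_A&\text{if }0\in A,\\ e_A&\text{otherwise.}\end{cases}
\]
The following relations are checked on basis vectors.
\begin{enumerate}[label=(R\arabic*)]
\item $[\pi][\pi']=[\pi\pi']$, $X_BX_{B'}=X_{B\triangle B'}$, and $Z^2=I$.
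\item $[\pi]X_B=X_{\pi(B)}[\pi]$.
\item $[\pi]Z=Z[\pi]$ if $\pi(0)=0$.
\item $ZX_B=-X_BZ$ if $0\in B$, and $ZX_B=X_BZ$ otherwise.
\end{enumerate}

We name each letter by a formula for its intended gain, and its scope is the set of variables in that formula. Distinct letters may have the same name. The derivation records only the letters, scopes, steps and prices, so constructing it does not involve computing any of these operators.

Let $t_j$ be the permutation of $\Omega$ that flips coordinate $j$. Let $T_j=[t_j]^{z_j}$, with scope $\{z_j\}$. Consider the word
\[
W=T_1\cdots T_\ell\;Z\;T_\ell\cdots T_1.
\]
Its product at $z$ multiplies $e_A$ by $-1$ exactly when $z\in A$. So it anticommutes with $X_\Omega$, and it commutes with $X_{B_u}$ whenever $z$ satisfies $C_u$. We will establish both facts by local steps.

All words below are preceded by a letter $I$ with empty scope, which we usually omit. Two adjacent copies of an involution can be \emph{cancelled}: merge them into a letter $I$, and merge that letter into its left neighbor. Reversing these steps inserts such a pair. All of these steps hold everywhere.

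\begin{lemma}\label{lem:commute}
For each $u$, the word $WX_{B_u}$ can be transformed into $X_{B_u}W$ by $O(\ell^2)$ steps, which can be listed in polynomial time. All of them hold everywhere, apart from the splits of two exchanges. The scope of these two splits consists of the variables of $C_u$, and they hold wherever $C_u$ is satisfied.
\end{lemma}

\begin{proof}
Let $J$ be the set of indices of the variables of $C_u$. Let $z_J\in\Omega$ agree with $z$ on $J$ and vanish elsewhere. Let $S$ be the single letter $\prod_{j\in J}T_j$, which corresponds to translation by $z_J$. Put
\[
\Omega_0=\{y\in\Omega: y_j=0\text{ for all }j\in J\}.
\]
For $j\notin J$, the flip $t_j$ preserves $\Omega_0$. So we can write $t_j=t_j't_j''$, where $t_j'$ acts as $t_j$ on $\Omega_0$ and fixes all other points, and $t_j''$ acts as $t_j$ outside $\Omega_0$ and fixes each point of $\Omega_0$. The permutations $t'_j$ and $t''_j$, for all $j\notin J$, are pairwise commuting involutions. Put $T_j'=[t_j']^{z_j}$ and $T_j''=[t_j'']^{z_j}$. Since $0\in\Omega_0$, each $T_j''$ commutes with $Z$ by (R3).

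We first rewrite $W$. Use exchanges to move the letters $T_j$ with $j\in J$ to the two ends of $W$, and merge them into a letter $S$ at each end. Split each remaining $T_j$ into $T_j'T_j''$. Move the left copy of each $T_j''$ next to its right copy, and cancel the pair. After $O(\ell^2)$ steps, all of which hold everywhere, $W$ has become $SFS$, where $F$ is a word in the letters $T_j'$ and $Z$.

Now let $X'$ be the letter
\[
X'=X_{(B_u+z_J)\setminus\Omega_0},
\]
whose scope consists of the variables of $C_u$. For every $z$, its defining set avoids $\Omega_0$. Hence $X'$ commutes with each $T_j'$ by (R2), and with $Z$ by (R4).

Suppose that $z$ satisfies $C_u$. Every $y\in B_u$ falsifies $C_u$, so $y$ differs from $z$ somewhere on $J$. Thus $B_u+z_J$ is disjoint from $\Omega_0$, and (R2) gives
\[
SX_{B_u}=X'S\qquad\text{and}\qquad SX'=X_{B_u}S.
\]
We use these two identities as the two exceptional exchanges in
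\[
SFS\,X_{B_u}\;\to\;SF\,X'S\;\to\cdots\to\;SX'\,FS\;\to\;X_{B_u}\,SFS.
\]
The exchanges in the middle hold everywhere and involve at most four variables. Finally, we turn $SFS$ back into $W$ by reversing the first part.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sat}]
The derivation starts with the letter $I$ and has four stages.
\begin{enumerate}
\item Insert nested pairs of involutions to obtain $W\,X_\Omega\,X_\Omega\,W$. This is possible because $W$ is a palindrome.
\item Split the first $X_\Omega$ into $X_{B_1}\cdots X_{B_m}$, through the intermediate letters $X_{B_u\cup\dots\cup B_m}$ for $u\geq2$. Apply Lemma~\ref{lem:commute} for $u=1,\dots,m$, and merge $X_{B_1}\cdots X_{B_m}$ back into $X_\Omega$. The word is now $X_\Omega\,W\,X_\Omega\,W$.
\item Move the second $X_\Omega$ to the left across $W$. By (R2) it commutes with each $T_j$. At $Z$ we use the exchange $Z\,X_\Omega\to(-X_\Omega)\,Z$, which holds by (R4). The word is now $X_\Omega\,(-X_\Omega)\,W\,W$.
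\item Cancel $WW$ from the middle outwards. Merge the remaining letters $I$, $X_\Omega$ and $-X_\Omega$ into $-I$.
\end{enumerate}
Each exceptional exchange for $C_u$ has price $1$ at the assignment that falsifies $C_u$. All other prices are $0$. The derivation has $O(m\ell^2)$ steps and is constructed in polynomial time, in the same way whether or not the formula is satisfiable.

If $z$ satisfies the formula, its total price is $0$, so the derivation is cheap.

If the formula is unsatisfiable, the sets $B_u$ partition $\Omega$. By (R1), the steps of stage (2) that split and reassemble $X_\Omega$ then hold. So with the intended gains, a step can fail only at an assignment where its price is $1$, and every step holds somewhere. This single gain assignment is an obstruction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trees}]
By Propositions~\ref{prop:sat} and~\ref{prop:gain}, a 3-CNF formula can be converted in polynomial time into a price list. The list is affordable if the formula is satisfiable, and $\cT$-certified otherwise. By Lemma~\ref{lem:forced} and Proposition~\ref{prop:decide}, these two cases can be distinguished in polynomial time.
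\end{proof}

For every submodular $h$ with $h(\emptyset)=0$, the inequality
\begin{equation}\label{eq:submodular}
\bal^h\cdot\bx\leq\sum_vh(v)-h([n])
\end{equation}
is valid on $\bdcim nk$, as one sees by summing \eqref{eq:local} along a topological order. These are the inequalities that \cite{CHS} indexes by supermodular functions. The proof above shows that they have no tractable strengthening analogous to the theta body.

\begin{corollary}
Let $k\geq2$. Unless $\mathsf P=\mathsf{NP}$, no tractable relaxation of $\bdcim nk$ satisfies all inequalities \eqref{eq:submodular}.
\end{corollary}

\begin{proof}
Admissible functions are submodular. So such a relaxation satisfies the hypothesis of Proposition~\ref{prop:decide} for $\cT$, and the preceding proof applies.
\end{proof}

\section{Binary and Gaussian Networks}\label{sec:lpn}

\noindent The space $U$ in Section~\ref{sec:trees} has dimension $2^{2^\ell}$. So Theorem~\ref{thm:trees} leaves open the possibility of a relaxation that works for binary data or for Gaussian data. We exclude both under an assumption on learning parity with noise (LPN). The noise rate $\Theta(\ell^{-1/2})$ is the regime used in Alekhnovich's public-key cryptosystem \cite{Alekhnovich}.

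\begin{definition}\label{def:lpn}
Let $m=3\ell+1$ and $\eta=1/(10\lceil\sqrt\ell\,\rceil)$. Let $A\in\ff_2^{m\times\ell}$, $s\in\ff_2^\ell$ and $b\in\ff_2^m$ be uniform, and let $e\in\ff_2^m$ have Bernoulli$(\eta)$ entries, all independently. The \emph{low-noise LPN assumption} states that every randomized polynomial-time algorithm distinguishes $(A,As+e)$ from $(A,b)$ with advantage smaller than every inverse polynomial in $\ell$, for large $\ell$.
\end{definition}

\begin{theorem}\label{thm:lpn}
Let $k\geq2$ and $\gamma>0$, and let $\cC$ be either the class $\cB$ of strictly positive binary distributions or the class $\cN$ of Gaussian distributions, faithful to a DAG with at most two parents per node. Under the low-noise LPN assumption, no tractable relaxation of $\bdcim nk$ has error at most $n^{1-\gamma}$ on $\cC$. In particular, none is consistent on $\cC$.
\end{theorem}

Here the gains must lie in $\{\pm1\}$. This is enough to express that a sum of linear equations over $\ff_2$ reads $0=1$.

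\begin{lemma}\label{lem:xor}
Given $A\in\ff_2^{m\times\ell}$, $b\in\ff_2^m$ and a rational $\theta\in(0,1]$, one can construct in polynomial time a derivation with the following properties.
\begin{enumerate}
\item If some $z$ violates at most $1/(2\theta)$ of the equations $Az=b$, it is cheap.
\item Suppose that a random vector $w\in\ff_2^m$ always satisfies $w^\top A=0$ and $w^\top b=1$, and that $\Pr[w_u=1]\leq\theta$ for all $u$. Then it has an obstruction in $\{\pm1\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The variables are $z_1,\dots,z_\ell$ and $t_{u,j}$ for $u\in[m]$ and $j\in[\ell]$. We put $t_{u,0}=0$. The derivation proceeds in rounds, and after round $u$ the word is
\[
x_1^u\cdots x_\ell^u\,c^u,
\]
where $x_j^u$ has scope $\{z_j\}$ and $c^u$ has empty scope. The word for $u=0$ is obtained from $\ain$ by $\ell$ splits, with intermediate letters of empty scope.

In round $u$, first split $x_1^{u-1}$ into a letter $y_0^u$ of empty scope followed by a copy of $x_1^{u-1}$. Then, for $j=1,\dots,\ell$, perform the exchange
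\[
y^u_{j-1}\,x^{u-1}_j\;\to\;x^u_j\,y^u_j,
\]
where $y_j^u$ has scope $\{t_{u,j}\}$. This exchange has price $1$ where $t_{u,j}\neq t_{u,j-1}+A_{uj}z_j$. End the round by merging $y^u_\ell\,c^{u-1}$ into $c^u$, at price $\theta$ where $t_{u,\ell}\neq b_u$. After round $m$, merge the word from right to left into letters of empty scope. All other prices are $0$.

\textbf{Part (1):} Given $z$, set $t_{u,j}=\sum_{i\leq j}A_{ui}z_i$. The total price is $\theta$ times the number of violated equations.

\textbf{Part (2):} Given $w$, assign to $x_j^u$, $y_j^u$ and $c^u$ the gains $(-1)^\epsilon$ with exponents
\[
\epsilon=z_j\sum_{i\leq u}w_iA_{ij},\qquad \epsilon=w_ut_{u,j},\qquad \epsilon=\sum_{i\leq u}w_ib_i,
\]
respectively. The letters created before round $1$ have gain $1$, and those created after round $m$ have gain $-1$. The initial splits, and the first split of each round, hold everywhere. So do the final merges, since $x_j^m$ has gain $1$ and $c^m$ has gain $-1$.

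The two sides of an exchange differ by the exponent $w_u(t_{u,j}+t_{u,j-1}+A_{uj}z_j)$. So an exchange can fail only where its price is $1$. The two sides of the last merge of round $u$ differ by the exponent $w_u(t_{u,\ell}+b_u)$. So this merge can fail only where $t_{u,\ell}\neq b_u$, and there it fails with probability at most $\theta$. Every step holds somewhere, so we have an obstruction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lpn}]
Suppose that such a relaxation exists. Take $m$ and $\eta$ as in Definition~\ref{def:lpn}, and put $\theta=2\eta$. By Lemma~\ref{lem:forced} and Propositions~\ref{prop:decide} and~\ref{prop:gain}, there is a polynomial-time algorithm that accepts every pair $(A,b)$ as in Lemma~\ref{lem:xor}(1) and rejects every pair as in Lemma~\ref{lem:xor}(2). We run it on three distributions of the $m\times(\ell+1)$ matrix $(A\mid b)$.
\begin{itemize}
\item $\mathcal D_0$: the matrix $A$ is uniform and $b=As+e$.
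\item $\mathcal D_1$: the whole matrix is uniform.
\item $\mathcal D_2$: the first $2\ell+1$ rows form a uniform matrix $B$. The other $\ell$ rows are $r_i^\top B+(0,\dots,0,1)$ for $i\in[\ell]$, where the vectors $r_i\in\ff_2^{2\ell+1}$ have independent Bernoulli$(\eta)$ entries.
\end{itemize}

\textbf{The algorithm separates $\mathcal D_0$ from $\mathcal D_2$:} Under $\mathcal D_0$, the Chernoff bound shows that $e$ has weight at most $2\eta m$ with probability $1-o(1)$. Since $\theta\cdot2\eta m\leq4(3\ell+1)/(100\ell)<\frac12$, the algorithm then accepts.

Under $\mathcal D_2$, let $w^{(i)}$ be $r_i$ followed by the $i$th unit vector of $\ff_2^\ell$. Then $w^{(i)\top}(A\mid b)=(0,\dots,0,1)$. Let $w=w^{(i)}$ for a uniformly random $i$. Each of the last $\ell$ coordinates of $w$ equals $1$ with probability $1/\ell$, which is at most $\theta$ for large $\ell$. By the Chernoff bound, except with probability $(2\ell+1)e^{-\eta\ell/3}=o(1)$, each of the other coordinates equals $1$ in at most $\theta\ell$ of the vectors $w^{(i)}$. So the algorithm rejects with probability $1-o(1)$.

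It follows that, for each large $\ell$, the algorithm distinguishes $\mathcal D_1$ from $\mathcal D_0$ or from $\mathcal D_2$ with advantage at least $\frac13$. The assumption excludes the first alternative for all large $\ell$. We finish with the standard argument that it also excludes the second.

\textbf{The distributions $\mathcal D_1$ and $\mathcal D_2$ are indistinguishable:} Let $(A',b')$ be the first $2\ell+1$ rows of an LPN challenge. The matrix $A'$ has rank $\ell$ except with probability $O(2^{-\ell})$. In that case, let the columns of $B$ be a uniformly random ordered basis of $\ker(A'^\top)$. By symmetry, $B$ is uniform among the $(2\ell+1)\times(\ell+1)$ matrices of full column rank. So it is within statistical distance $O(2^{-\ell})$ of a uniform matrix. If $b'=A's+e'$, then $b'^\top B=e'^\top B$. If $b'$ is uniform, then $b'^\top B$ is uniform and independent of $B$.

Choose $i\in[\ell]$ uniformly. Append to $B$ first $i-1$ rows generated as in $\mathcal D_2$, then the row $b'^\top B+(0,\dots,0,1)$, and then $\ell-i$ uniform rows. Up to the statistical error above, the two kinds of challenge give consecutive members of a sequence of $\ell+1$ distributions leading from $\mathcal D_1$ to $\mathcal D_2$. Running the algorithm on this matrix therefore solves the LPN challenge with advantage at least $1/(3\ell)-O(2^{-\ell})$. This contradicts the assumption.
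\end{proof}

\section{Outlook}\label{sec:outlook}

For $k=1$, the polytope $\bdcim n1$ is itself tractable, and it is consistent on trees. Once two parents are allowed, no relaxation has both properties for all finite state spaces, unless $\mathsf P=\mathsf{NP}$. This is so even though the true graph still has in-degree one and remains easy to estimate. The difficulty comes from asking a single convex set to contain every two-parent DAG while satisfying the inequalities forced by every tree.

The theorems have three limits. They concern relaxations chosen before the data are seen, so they do not cover hybrid methods that first prune the polytope with independence tests. They concern the maximizer of the relaxation, and not the output of a later rounding or branching procedure. Finally, the distributions in the proofs are nearly deterministic, so the theorems say nothing about classes with uniformly weak or well-conditioned dependence.

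We do not know whether a tractable relaxation of $\bdcim n2$ can be consistent on binary trees or on Gaussian trees. Theorem~\ref{thm:trees} needs large state spaces, and Theorem~\ref{thm:lpn} needs true graphs with colliders. By Lemma~\ref{lem:forced}, such a relaxation would have to imply all the clique facets of \cite{CHP} for large $n$. Deciding whether a tractable relaxation can do even this would be a natural first step.

\end{document}
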